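# Signal Loss in Parsimonious Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor envelope estimator presumes that, along each mode, the regression coefficient lies in the span of a few eigenvectors of the error covariance. We ask what it estimates when signal and noise are not aligned in this way. Letting the tensor grow, we find the exact limiting fraction of the signal that the estimator retains. The limit solves a variational problem governed by the ratios $u_kq/R_k$, where $u_k$ is the working envelope dimension, $q$ is the Mahalanobis effect size, and $R_k$ is the number of mode-$k$ fibers. Under our conditions the estimator is consistent if and only if all these ratios diverge. In particular, a fixed localized effect in an autoregressive image is estimated as zero whenever the working dimensions are of smaller order than the image side, even at sample sizes for which least squares is consistent. For rank-one signals with bounded spectral densities, recovery starts at an explicit threshold for a matrix response, and with a jump for a response of higher order. The main tool is a sharp arcsine inequality between the signal that a subspace retains and its failure to reduce the covariance.

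## 1 Introduction

Brain images and EEG recordings are arrays whose neighboring entries are correlated, and a common task is to regress such an array on a few covariates. Li and Zhang (2017) proposed the tensor envelope estimator for this task. It rests on their *generalized sparsity principle*, which places the coefficient, along each mode, in a small subspace spanned by eigenvectors of the error covariance. They motivate the principle by the expectation that parts of an image are unrelated to the covariates. Yet an effect confined to a small region is spread over many eigenvectors of an autoregressive covariance. The conflict does not arise in their main simulation, where the covariance is built from the shape to be recovered. In this article we ask what the estimator returns when the noise has not been matched to the signal.

Three lines of research are related. The first is envelope theory. Its efficiency results (Cook et al., 2010; Li and Zhang, 2017; Ding and Cook, 2018) assume a correct model of fixed dimension, and the high-dimensional risk calculations of Kwon and Zou (2023) also stay within the model. Zhang and Mai (2018) select a correct envelope dimension consistently. Li and Zhang note that too small a dimension causes bias, but we know of no result that determines this bias for a tensor response. The second line concerns estimation of a separable covariance (Wiesel, 2012; Franks et al., 2021; He and Cheng, 2026), from which we borrow a convexity argument. The third is perturbation theory for operators. The Weyl–von Neumann theorem builds nearly reducing subspaces by cutting the spectrum into narrow bands, and the Kato–Rosenblum theorem shows that absolutely continuous spectrum obstructs this in trace norm. Voiculescu (1979, 2018) measured the obstruction by pairing a commutator with the Hilbert transform. We need a sharp nonlinear version of that argument for projections.

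Our analysis starts from an imbalance in the likelihood. Correlation between the retained and discarded parts of the response is charged once for every fiber, so $R_k$ times in mode $k$, whereas the signal is counted only once. We show that a subspace of dimension $u_k$ can retain a fixed share of a spread-out signal only at a cost of order $1/u_k$ per fiber, and we compute that cost exactly. The estimator therefore gives up signal when the effect size is not large compared with $R_k/u_k$.

The article makes three contributions. First, we obtain the exact asymptotic bias of the likelihood estimator for signals of any fixed Tucker rank, with the sample size and the dimensions growing together. Second, we derive a necessary and sufficient condition for consistency, and identify transitions whose form depends on the order of the tensor. We also show that, for rank-one signals, the one-step criterion loses no more signal than the full likelihood. Third, we prove an operator inequality that is sharp at every level of retention.

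Section 2 reviews the model and its estimators. Section 3 describes signals without a small envelope and the cost of retaining them. Section 4 gives the asymptotic results, Section 5 treats examples, and Section 6 is a discussion. The proofs are in the Supplementary Materials.

## 2 Preparations

### 2.1 Notation

For a tensor $\Theta$, we write $\Theta_{(k)}$ for its mode-$k$ matricization, $\times_k$ for the mode-$k$ product, and $[\![\Theta;Z_1,\dots,Z_m]\!]=\Theta\times_1Z_1\cdots\times_mZ_m$. The last mode, which indexes the predictors, is left unchanged. Put
$$R=\prod_{k=1}^m r_k,\qquad R_k=R/r_k .$$
We identify a coefficient $B\in\mathbb R^{r_1\times\cdots\times r_m\times p}$ with an $R\times p$ matrix and set $\|B\|_M^2=\operatorname{tr}(B^{\mathsf T}MB)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Projections are orthogonal. We write $Q=I-P$ and $\mathbb P=P_m\otimes\cdots\otimes P_1$.

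### 2.2 Tensor envelope estimators

The data follow
$$\operatorname{vec}(Y_i)=BX_i+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}\sim N(0,\Sigma),\qquad \Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1,$$
for $i=1,\dots,n$. The design is fixed and normalized so that $n^{-1}\sum_iX_iX_i^{\mathsf T}=I_p$. The *effect size* is $q=\|B\|_{\Sigma^{-1}}^2>0$.

Fix working dimensions $1\le u_k\le r_k$. The envelope model $\mathcal M_u$ consists of the pairs $(B',\Sigma'_m\otimes\cdots\otimes\Sigma'_1)$ for which there are projections $P_k$ of rank $u_k$, commuting with $\Sigma'_k$, such that $\mathbb PB'=B'$. Rank at most $u_k$ gives the same model, since eigenvectors of $\Sigma'_k$ can be added. **We do not assume that $(B,\Sigma)$ belongs to $\mathcal M_u$.**

The likelihood estimator $(\widehat B,\widehat\Sigma)$, which is the target of Li and Zhang's iterative algorithm, minimizes
$$\ell_n(B',\Sigma')=\log|\Sigma'|+n^{-1}\sum_i\|\operatorname{vec}(Y_i)-B'X_i\|_{\Sigma'^{-1}}^2$$
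over $\mathcal M_u$. Given the projections, the optimal coefficient is $\mathbb P\widehat B_{\rm OLS}$.

Their one-step estimator chooses each projection separately. With $\widetilde B=\Sigma^{-1/2}B$, the population form of its criterion, over semi-orthogonal $G\in\mathbb R^{r_k\times u_k}$, is
$$f_k(G)=\log|G^{\mathsf T}\Sigma_kG|+\log|G^{\mathsf T}N_k^{-1}G|,\qquad N_k=\Sigma_k+R_k^{-1}\Sigma_k^{1/2}\widetilde B_{(k)}\widetilde B_{(k)}^{\mathsf T}\Sigma_k^{1/2}.$$
We write $B^{os}=\mathbb PB$ when each $P_k=GG^{\mathsf T}$ comes from a global minimizer of $f_k$.

## 3 Models

### 3.1 Information leak

Twice the Kullback–Leibler divergence per observation from the truth to $(B',\Sigma')$ is
$$D(B',\Sigma')=\operatorname{St}(\Sigma,\Sigma')+\|B-B'\|^2_{\Sigma'^{-1}},\qquad \operatorname{St}(\Sigma,\Sigma')=\operatorname{tr}(\Sigma'^{-1}\Sigma)-\log|\Sigma'^{-1}\Sigma|-R .$$
Let $\Delta=\min_{\mathcal M_u}D$. Since $(0,\Sigma)\in\mathcal M_u$, we have $\Delta\le q$.

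For a projection $P_k$, put $\bar\Sigma_k=P_k\Sigma_kP_k+Q_k\Sigma_kQ_k$ and $\bar\Sigma=\bar\Sigma_m\otimes\cdots\otimes\bar\Sigma_1$. The *leak* of $P_k$ is
$$\Lambda_k(P_k)=\log|\bar\Sigma_k|-\log|\Sigma_k|.$$
It is twice the mutual information between the retained and discarded parts of a $N(0,\Sigma_k)$ vector.

**Proposition 1.** *If $(B',\Sigma')\in\mathcal M_u$ with projections $P_k$, then*
$$D(B',\Sigma')=\sum_{k}R_k\Lambda_k(P_k)+\operatorname{St}(\bar\Sigma,\Sigma')+\|B-\mathbb PB\|^2_{\Sigma'^{-1}}+\|\mathbb PB-B'\|^2_{\Sigma'^{-1}} .$$

The weight $R_k$ equals one for a vector response. For a tensor response it grows with the other sides of the array.

### 3.2 Signals without a small envelope

We consider a sequence of problems with $m$ and $p$ fixed. All limits refer to this sequence.

**(C1)** The eigenvalues of each $\log\Sigma_k$ lie in a fixed compact subset of a bounded open interval $\mathcal I$. Moreover,
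$$\Sigma^{-1/2}B=\sqrt q\,[\![\Theta;Z_1,\dots,Z_m]\!],\qquad Z_k^{\mathsf T}Z_k=I_{d_k},$$
where $\Theta$ is fixed, $\|\Theta\|_F=1$, and $\Theta_{(k)}$ has rank $d_k$.

The *spectral measure of the signal* in mode $k$ is the $d_k\times d_k$ matrix-valued measure
$$\mu_k(J)=Z_k^{\mathsf T}1_J(\log\Sigma_k)Z_k .$$
Its *histogram* with bin width $\epsilon$ is the function equal to $\mu_k(J)/\epsilon$ on each bin $J=[j\epsilon,(j+1)\epsilon)$.

**(C2)** For each $k$ there are bin widths $\epsilon_k$ with $u_k\epsilon_k\to0$ such that the histogram of $\mu_k$ converges in $L^1(\mathcal I)$ to a function $W_k$.

**(C3)** For each $k$, $q/R_k\to0$ and $R_k/(u_kq)\to\beta_k\in[0,\infty]$.

**(C4)** $nq\big/\big(\prod_ku_k+\sum_kr_k^2\big)\to\infty$.

Condition (C2) says that the signal is spread over the spectrum at the resolution available to the working model. It forces $u_k=o(r_k)$. It fails for white noise, and for an exact envelope of bounded dimension, since $\mu_k$ then has boundedly many atoms. The limits $\beta_k$ always exist along subsequences. Condition (C4) says that the total signal energy dominates the number of fitted parameters.

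### 3.3 The cost of retention

The following inequality is the basis of all our lower bounds.

**Theorem 1.** *Let $A$ be a bounded self-adjoint operator on a complex Hilbert space $\mathcal H$, and let $h>0$. Let $Z:\mathbb C^d\to\mathcal H$ be an isometry with $Z^*e^{2\pi ijA/h}Z=0$ for every integer $j\ne0$. Then every projection $P$ of finite rank satisfies*
$$\|QAP\|_1\ \ge\ \frac h{2\pi}\operatorname{tr}\arcsin(Z^*PZ).$$

For example, let $A$ be multiplication by $x$ on $L^2[0,1]$. A subspace that retains a fraction $c$ of the energy of the constant function has $\|QAP\|_1\ge\arcsin(c)/(2\pi)$. Lemma 3 below shows that this is sharp for every $c$. The classical pairing with the Hilbert transform gives $c$ in place of $\arcsin c$, as does Carlson's (1934) inequality when $P$ has rank one. Our proof replaces that linear pairing by a sum of principal angles.

**Definition 1.** A *filter* for mode $k$ is a measurable function $C$ from $\mathcal I$ to the symmetric $d_k\times d_k$ matrices, with $0\le C(x)\le I$. Its *cost* and its *retained part* are
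$$\Phi(C)=\frac1{2\pi}\int_{\mathcal I}\operatorname{tr}\arcsin C(x)\,dx,\qquad T_k(C)=\int_{\mathcal I}W_k^{1/2}\,C\,W_k^{1/2}\,dx .$$

Filters describe exactly what a nearly reducing subspace can do.

**Proposition 2.** *Assume (C1) and (C2), fix a mode, and drop its subscript.*

*(a) Let $P$ have rank at most $u$, with $\Lambda(P)\to0$. Every subsequence has a further subsequence along which, for some filter $C$,*
$$Z^{\mathsf T}PZ\to T(C),\qquad \liminf u\Lambda(P)\ge\Phi(C)^2 .$$

*(b) If $u\to\infty$, then for every filter $C$ there are projections $P$ of rank at most $u$ with*
$$Z^{\mathsf T}PZ\to T(C),\qquad \limsup u\Lambda(P)\le\Phi(C)^2 .$$

## 4 Asymptotics

### 4.1 Likelihood estimator

For filters $C=(C_1,\dots,C_m)$, define the *retention* and the limiting criterion by
$$\rho(C)=\big\langle\Theta,[\![\Theta;T_1(C_1),\dots,T_m(C_m)]\!]\big\rangle,\qquad V(C)=\sum_k\beta_k\Phi(C_k)^2+1-\rho(C),$$
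with the convention $\infty\cdot0=0$. Since $\int W_k=I$, we have $0\le\rho\le1$.

**Theorem 2.** *Under (C1)–(C4), $V$ attains its minimum and $\Delta/q\to\min V$. The estimator $\widehat B$ exists with probability tending to one, and*
$$\frac{\|\widehat B\|_{\Sigma^{-1}}^2}{q}=\widehat\rho+o_P(1),\qquad \frac{\|\widehat B-B\|_{\Sigma^{-1}}^2}{q}=1-\widehat\rho+o_P(1),$$
*where $\widehat\rho$ takes its values in $\{\rho(C):C\text{ minimizes }V\}$.*

The sample size does not appear in $V$. The error is therefore pure bias, and more data do not remove it.

**Corollary 1.** *Assume (C1), (C2), (C4), and $q/R_k\to0$ for all $k$.*

*(a) $\|\widehat B-B\|_F/\|B\|_F\to0$ in probability if and only if $u_kq/R_k\to\infty$ for every $k$.*

*(b) If $u_kq/R_k\to0$ for some $k$, then $\|\widehat B\|_F/\|B\|_F\to0$ in probability.*

The ranks $d_k$ are bounded here. A working dimension far above the rank of the signal is thus no protection against losing all of it.

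### 4.2 One-step estimator

For the one-step criterion the modes decouple.

**Theorem 3.** *Assume (C1)–(C3). Let $C_k^{os}$ minimize*
$$\beta_k\Phi(C)^2-\langle\Theta,\Theta\times_kT_k(C)\rangle .$$
*Such a filter exists, $T_k(C_k^{os})$ is unique, and*
$$\|B^{os}\|^2_{\Sigma^{-1}}/q\to\rho(C^{os}),\qquad \|B^{os}-B\|^2_{\Sigma^{-1}}/q\to1-\rho(C^{os}).$$

In particular, the one-step criterion also loses the whole signal when some $\beta_k$ is infinite.

## 5 Examples

### 5.1 Localized effects in autoregressive noise

Let $r_k=r\to\infty$, and let $\Sigma_k$ have entries $a_k^{|i-j|}$ with $0<a_k<1$ fixed. Let $B=\theta B_0$, where $B_0$ is a fixed nonzero array of finite support placed at the center of the image. It may be a square, a cross or any other shape.

**Proposition 3.** *In this setting, (C1) and (C2) hold whenever all $u_k=o(r)$, and $q$ is a constant multiple of $\theta^2$. Suppose in addition that $\theta=1$.*

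*(a) If $m\ge2$ and $n/(\prod_ku_k+r^2)\to\infty$, then $\|\widehat B\|_F\to0$ in probability, and $\|B^{os}\|_F\to0$.*

*(b) If $m=1$ and $u_1\to\infty$, however slowly, then $\|B^{os}-B\|_F\to0$.*

For $m=1$ the coefficient $B^{os}$ is also the population limit of the likelihood estimator, so the failure in (a) is specific to tensors. It persists when $n/r^m\to\infty$, where least squares is consistent. More generally, Corollary 1 shows that for $\theta^2=o(r^{m-1})$ and under (C4), consistency holds exactly when $\theta^2u_k/r^{m-1}\to\infty$ in every mode.

### 5.2 Rank-one signals

**Proposition 4.** *Let every $d_k=1$ and $0<\beta_k<\infty$. Suppose that $w_k=\operatorname{ess\,sup}W_k$ is finite, and put*
$$\sigma=\frac m{4\pi^2}\prod_k\big(\beta_k/w_k^2\big)^{1/m}.$$

*(a) Let $m=2$. If $\sigma\ge1$, every minimizer of $V$ has $\rho=0$. If $\sigma<1$, every minimizer has $\rho>0$.*

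*(b) Let $m\ge3$. Every minimizer has either $\rho=0$ or $\rho>\sigma^{m/(m-2)}$.*

*(c) For every $m$, $\rho(C^{os})$ is positive, and is at least the retention of any minimizer of $V$.*

For a matrix response, the critical effect size is therefore
$$q_c=\frac1{2\pi^2w_1w_2}\sqrt{\frac{r_1r_2}{u_1u_2}} .$$
For higher orders the retention cannot leave zero continuously. By (c), fully optimizing the likelihood can only increase the asymptotic bias relative to the one-step criterion.

The limit is explicit when each $W_k$ is uniform on an interval of length $L$ and all $\beta_k=\beta$. This occurs for equally spaced log-eigenvalues when the whitened signal has equal coordinates in the eigenbasis. Put $\tau=4\pi^2/(\beta L^2)$. The retention is then $\sin^m\phi$, where

- for the likelihood estimator, $\phi\in[0,\pi/2]$ minimizes $m\phi^2/\tau-\sin^m\phi$;
- for the one-step criterion, $\phi\in[0,\pi/2]$ solves $2\phi=\tau\cos\phi$.

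For $m=2$ the likelihood retention rises continuously from zero at $\tau=2$. For $m=3$ it jumps from $0$ to about $0.56$ at $\tau\approx5.03$. Table 1 evaluates these formulas.

**Table 1.** Limiting fraction of the signal energy that is retained.

| $\tau$ | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $m=2$, likelihood | 0 | 0 | 0.66 | 0.83 | 0.93 |
| $m=2$, one-step | 0.19 | 0.45 | 0.73 | 0.85 | 0.93 |
| $m=3$, likelihood | 0 | 0 | 0 | 0.70 | 0.89 |
| $m=3$, one-step | 0.08 | 0.31 | 0.63 | 0.78 | 0.90 |

## 6 Discussion

We have determined how much signal the tensor envelope estimator retains when the generalized sparsity principle fails. The weight $R_k$ lets the noise locate a true envelope accurately. When there is no small envelope, the same weight makes the likelihood prefer a well-fitted covariance to a well-fitted mean.

Two practical remarks follow. First, an empty envelope coefficient map is not by itself evidence that there is no localized effect. For the $30\times36\times30$ images analyzed by Li and Zhang, every $R_k$ is at least 900, so a comparison with an unconstrained fit is advisable. Our results do not say whether the model fails for those data. Second, Proposition 4 gives a statistical reason, besides speed, to prefer the one-step criterion.

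Our results concern global minimizers, and not the local or sequential algorithms used to approximate them. The one-step criterion is treated at the population level only. We have not covered working dimensions proportional to $r_k$, where the fine spacing of the eigenvalues should matter, or effect sizes comparable with $R_k$.

## Supplementary Materials

### S.1 Proof of Proposition 1

Since $\Sigma'_k$ commutes with $P_k$, we have $\operatorname{tr}(\Sigma_k'^{-1}\Sigma_k)=\operatorname{tr}(\Sigma_k'^{-1}\bar\Sigma_k)$. Also $\log|\bar\Sigma|-\log|\Sigma|=\sum_kR_k\Lambda_k(P_k)$. These identities give the first two terms. The last two follow because $\mathbb P$ commutes with $\Sigma'^{-1}$ and fixes $B'$. ∎

### S.2 Proof of Theorem 1

Put $t_0=2\pi/h$. The ranges of $e^{ijt_0A}Z$, $j\in\mathbb Z$, are mutually orthogonal. Let $F$ equal $+1$ on their closed span over $j\ge0$, and $-1$ on its complement. With $F_t=e^{itA}Fe^{-itA}$, we have
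$$F_0-F_{t_0}=2ZZ^* .$$
Let $G$ be an isometry from $\mathbb C^{\operatorname{rank}P}$ onto the range of $P$, and put
$$X_t=G^*F_tG,\qquad K_t=QF_tG,\qquad H=QAG .$$
Then $K_t^*K_t=I-X_t^2$ and
$$\dot X_t=i[G^*AG,X_t]+i(H^*K_t-K_t^*H).$$

For $0<s<1$, the derivative of $\operatorname{tr}\arcsin(sX_t)$ is $\operatorname{tr}\{s(I-s^2X_t^2)^{-1/2}\dot X_t\}$. The commutator contributes zero to this trace. Since $s^2(1-x^2)\le1-s^2x^2$, we have $\|sK_t(I-s^2X_t^2)^{-1/2}\|\le1$. So the derivative is at most $2\|H\|_1$ in absolute value. Integrating and letting $s\uparrow1$ gives
$$\operatorname{tr}\arcsin X_0-\operatorname{tr}\arcsin X_{t_0}\le2t_0\|H\|_1. \tag{1}$$

Next, $X_0-X_{t_0}=2G^*ZZ^*G=2\sum_lc_lv_lv_l^*$, where the $v_l$ are orthonormal and the $c_l$ are the positive eigenvalues of $Z^*PZ$. Add these rank-one terms to $X_{t_0}$ one at a time. Every intermediate matrix has its spectrum in $[-1,1]$.

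By interlacing, at step $l$ the eigenvalues move upward across intervals with disjoint interiors and total length $2c_l$. The integral of $(1-x^2)^{-1/2}$ over a set of that length is smallest for $[-c_l,c_l]$, where it equals $2\arcsin c_l$. Hence the left side of (1) is at least $2\operatorname{tr}\arcsin(Z^*PZ)$. ∎

### S.3 Three lemmas

Let $\mathcal T$ be the linear space of logarithms of positive definite Kronecker products. Its dimension is at most $N=\sum_kr_k^2$. Put $R_*=\min_kR_k$.

**Lemma 1.** *For $t\in\mathcal T$, $\|t\|\le\sqrt{(m+1)/R_*}\,\|t\|_F$. If $\operatorname{tr}(e^t-I-t)=o(R_*)$, then $\|t\|\to0$.*

*Proof.* The eigenvalues of $t$ have the form $t_0+\sum_kt_{k,i_k}$ with $\sum_it_{k,i}=0$. Thus $\|t\|_F^2=Rt_0^2+\sum_kR_k\sum_it_{k,i}^2$, which gives the first claim. Let $\psi(x)=e^x-1-x$. By Jensen's inequality, $\operatorname{tr}\psi(t)$ is at least $R\psi(t_0)$, and at least $R_k\psi(t_0+t_{k,i})$ for every $k$ and $i$. This gives the second claim. ∎

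In the rest of S.3 and in S.4 we fix a mode, drop its subscript, and put $A=\log\Sigma$.

**Lemma 2.** *Let $P$ have rank at most $u$, and let $H=QAP$.*

*(a) $\Lambda(P)\ge2u\log\cosh(\|H\|_1/u)$ and $\Lambda(P)\ge2\log\cosh\|H\|$. If $\Lambda(P)\to0$, then $\|\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}-I\|\to0$.*

*(b) If the range of $P$ lies in the spectral subspace of $A$ for an interval of length $\eta\to0$, then $\Lambda(P)\le(1+O(\eta))\|H\|_F^2$, uniformly in $P$ and $\Sigma$.*

*Proof.* Let $\kappa_i=\tanh\alpha_i$ be the canonical correlations between the two blocks. At most $u$ of them are nonzero. The eigenvalues of $\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$ other than one are $1\pm\kappa_i$, so
$$\Lambda(P)=-\sum_i\log(1-\kappa_i^2)=2\sum_i\log\cosh\alpha_i .$$
This proves the last claim in (a).

For positive definite $M,M'$ and every unitarily invariant norm, the norm of $\log M-\log M'$ is at most that of $\log(M^{-1/2}M'M^{-1/2})$ (Bhatia, 2003). Take $M=\Sigma$ and $M'=(P-Q)\Sigma(P-Q)$. The first matrix is $2(H+H^{\mathsf T})$, and the nonzero eigenvalues of the second are $\pm2\alpha_i$. Therefore $\|H\|_1\le\sum_i\alpha_i$ and $\|H\|\le\max_i\alpha_i$. Convexity of $\log\cosh$ completes (a).

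For (b), restrict to the spectral subspace and rescale $\Sigma$ so that $0\le A\le\eta I$. Then $\bar\Sigma\ge I$, so $\kappa_i\le e^\eta-1$ and
$$\sum_i\kappa_i^2\le\|Qe^AP\|_F^2\le e^{2\eta}\|H\|_F^2 .$$
The last step compares $[e^A,P]$ with $[A,P]$ entrywise in an eigenbasis of $A$. ∎

Let $\mathsf M$ denote multiplication by the independent variable.

**Lemma 3.** *Let $c\in(0,1]$, $\phi=\arcsin c$ and $\delta>0$. For every large $K$ there is a $K$-dimensional space of continuous functions on $[0,1]$ whose projection $\Pi$ in $L^2[0,1]$ satisfies*
$$\big|\|\Pi1\|^2-c\big|\le\delta,\qquad K\|(I-\Pi)\mathsf M\Pi\|_F^2\le(1+\delta)(\phi/2\pi)^2 .$$

*Proof.* Put $z=\sqrt{(1-c)/(1+c)}$ and $v_j=\sqrt c\,z^{|j|}$ for $j\in\mathbb Z$, with $0^0=1$. Then $\sum_jv_j^2=1$ and $\sum_jv_jv_{j+1}=\cos\phi$. Define a real even function $g$ through its Fourier transform $\widehat g(\xi)=\int g(y)e^{-i\xi y}dy$, by
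$$\widehat g(2\pi(j+s))=\frac{\sin((1-s)\phi)\,v_j+\sin(s\phi)\,v_{j+1}}{\sin\phi},\qquad 0\le s\le1 .$$
For $c=1$ this is the root-raised-cosine pulse. The curve $s\mapsto(\widehat g(2\pi(j+s)))_j$ is a great circle arc of speed $\phi$ in the unit sphere of $\ell^2$. Hence the integer translates of $g$ are orthonormal, and
$$\int y^2g^2=(\phi/2\pi)^2,\qquad \int g=\sqrt c .$$

Approximate $g$, in the norm $(\int(1+y^2)f^2)^{1/2}$, by a continuous $g_0$ supported in $[-l,l]$. This norm dominates a constant multiple of $\sum_j\|f\|_{L^2[j,j+1]}$. That sum bounds both $|\int f|$ and the norm of the map $\alpha\mapsto\sum_j\alpha_jf(\cdot-j)$ from $\ell^2$ to $L^2$. So the Gram matrix $\Gamma$ of $g_0(\cdot-j)$, $1\le j\le K$, can be made arbitrarily close to $I$ in operator norm, uniformly in $K$.

Let $\Pi$ project onto these translates, on the interval $[1-l,K+l]$ of length $K+2l-1$. Since $I-\Pi$ annihilates $j\,g_0(\cdot-j)$,
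$$\|(I-\Pi)\mathsf M\Pi\|_F^2\le\|\Gamma^{-1}\|\,K\int y^2g_0^2 .$$
The normalized constant function has retained energy $(\int g_0)^2\,\mathbf 1^{\mathsf T}\Gamma^{-1}\mathbf 1/(K+2l-1)$. Rescaling the interval to $[0,1]$ proves the lemma. ∎

Because $\|H\|_1^2\le K\|H\|_F^2$ for an operator $H$ of rank at most $K$, Lemma 3 also proves the sharpness of Theorem 1.

### S.4 Proof of Proposition 2

Write $W^\epsilon$ for the histogram in (C2).

**Part (a).** We embed the problem in $\mathcal H=L^2(\mathcal I;\ell^2)$, regarding $\mathbb R^d$ as the first $d$ coordinates of $\ell^2$. For each bin $J$, polar decomposition gives an isometry $O_J$ from the range of $1_J(A)$ into $\ell^2$ with $O_J1_J(A)Z=\mu(J)^{1/2}$. Define an isometry $U:\mathbb R^r\to\mathcal H$ by
$$(Uy)(x)=\epsilon^{-1/2}O_J1_J(A)y,\qquad x\in J .$$
Then $\|\mathsf MU-UA\|\le\epsilon$. Also $UZ=(W^\epsilon)^{1/2}\to W^{1/2}$ in $L^2$, by the Powers–Størmer inequality $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_1$.

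Put $P'=UPU^*$ and $H=QAP$. We have
$$(I-P')\mathsf MP'=UHU^*+(I-P')(\mathsf MU-UA)PU^* .$$
The last term has operator norm at most $\epsilon$ and trace norm at most $u\epsilon\to0$. By Lemma 2(a), $\|H\|\to0$, and so $\|[P',\mathsf M]\|\to0$.

Compress $P'$ to $L^2(\mathcal I;\mathbb R^d)$, and pass to a subsequence that converges in the weak operator topology. The limit lies between $0$ and $I$ and commutes with $\mathsf M$, so it is multiplication by a filter $C$. It follows that $Z^{\mathsf T}PZ=(UZ)^*P'(UZ)\to T(C)$.

Now split $\mathcal I$ into intervals $J$ of a common length $h$. The functions $h^{-1/2}1_Je_i$, over all $J$ and $i\le d$, form an isometry satisfying the hypothesis of Theorem 1 in the complexification of $\mathcal H$. The matrix of $P'$ in this system converges to the block diagonal matrix with blocks $h^{-1}\int_JC$. Therefore
$$\liminf\|H\|_1\ge\frac h{2\pi}\sum_J\operatorname{tr}\arcsin\Big(h^{-1}\!\int_JC\Big).$$
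As $h\to0$ the right side tends to $\Phi(C)$, by Lebesgue differentiation and bounded convergence. Finally, $\|H\|_1/u\le\|H\|\to0$, so Lemma 2(a) gives $u\Lambda(P)\ge(1-o(1))\|H\|_1^2$.

**Part (b).** By a diagonal argument, it suffices to prove the claim up to errors $O(\delta)$ for each fixed $\delta>0$.

*Reductions.* Compress $C(x)$ to the range of $W(x)$. This preserves $T(C)$ and does not increase $\Phi(C)$. Then round its eigenvalues down to multiples of $\delta$. This changes $T(C)$ by at most $\delta$ in operator norm and does not increase $\Phi(C)$. If now $\Phi(C)=0$, take $P=0$.

Otherwise, finitely many positive eigenvalues $c$ occur. Put $\phi_c=\arcsin c$ and $K_c=\lceil\nu\phi_c/2\pi\rceil$. Fix $\nu$ so large that $K_c\le(1+\delta)\nu\phi_c/2\pi$ and that Lemma 3 supplies a space $\mathcal V_c$ of dimension $K_c$ for each $c$. Let $\Pi_c$ be its projection, and put $\lambda_c=\|(I-\Pi_c)\mathsf M\Pi_c\|_F^2$.

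Summing over the positive eigenvalues of $C(x)$ with multiplicity, define $K(x)=\sum K_c$ and $\lambda(x)=\sum\lambda_c$. Then
$$\int K\le(1+\delta)\nu\Phi(C),\qquad\int\lambda\le(1+\delta)\Phi(C)/\nu. \tag{2}$$

*Cells.* Choose a multiple $\eta$ of $\epsilon$ with $\eta\sim(1+2\delta)\nu\Phi(C)/u$, and split the line into cells $J=[j\eta,(j+1)\eta)$. Extend $W$ and $C$ by zero outside $\mathcal I$. For continuous $f$ on $[0,1]$, with $J$ the cell containing $x$,
$$\eta^{-1}\int_Jf(y/\eta-j)\,d\mu(y)\ \longrightarrow\ W(x)\int_0^1f\qquad\text{in }L^1(dx). \tag{3}$$
To see this, first replace $\mu$ by $W^\epsilon$, using $\epsilon/\eta\to0$ and uniform continuity of $f$. Then replace $W^\epsilon$ by $W$, using (C2). Finally replace $W(y)$ by $W(x)$, using the $L^1$ convergence of the cell averages of $W$.

*Local subspaces.* For $x\in J$, let $P(x)$ project onto the span of the vectors
$$\eta^{-1/2}\,\gamma(A/\eta-j)\,1_J(A)\,Z\,W(x)^{-1/2}e .$$
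Here $e$ runs over orthonormal eigenvectors of $C(x)$ with positive eigenvalue $c$, and $\gamma$ runs over an orthonormal basis of $\mathcal V_c$. The inverse is taken on the range of $W(x)$. The rank of $P(x)$ is at most $K(x)$.

By (3), the Gram matrix of these vectors converges in measure to the identity. Their matrices of inner products with weights $A/\eta-j$ and $(A/\eta-j)^2$ converge to those of the functions $\gamma\otimes e$ with weights $y$ and $y^2$. Their inner products with $\eta^{-1/2}Z$ converge to $(\int\gamma)\,e^{\mathsf T}W(x)^{1/2}$. Consequently, in measure,
$$\eta^{-2}\|Q(x)AP(x)\|_F^2\to\lambda(x),\qquad\eta^{-1}Z^{\mathsf T}P(x)Z\to W^{1/2}C'W^{1/2}(x). \tag{4}$$
Here $C'$ is obtained from $C$ by replacing each positive eigenvalue $c$ by $\|\Pi_c1\|^2$, so $\|C'-C\|\le\delta$.

The first quantity in (4) is bounded by $K(x)$. The second lies between $0$ and $\mu(J)/\eta$, which converges in $L^1$. Both limits therefore hold in $L^1$.

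*Assembly.* If $f_\eta\to f$ in $L^1$, then
$$\int_0^1\Big\|\eta\sum_jf_\eta((j+s)\eta)-\int f\Big\|\,ds\to0,$$
because the left side is at most the $L^1$ distance from $f_\eta$ to the cell averages of $f$. We can thus choose offsets $s$ for which the Riemann sums of $K$ and of both quantities in (4) converge to the limiting integrals.

Put $P=\sum_jP((j+s)\eta)$. The summands act in different spectral subspaces of $A$, so $P$ is a projection and their leaks add. By (2) and Lemma 2(b),
$$\operatorname{rank}P\le\eta^{-1}\Big(\int K+o(1)\Big)\le u,$$
$$u\Lambda(P)\le u\eta\Big(\int\lambda+o(1)\Big)\le(1+\delta)(1+2\delta)\Phi(C)^2+o(1).$$
Also $Z^{\mathsf T}PZ\to T(C')$, which is within $\delta$ of $T(C)$. ∎

### S.5 Proof of Theorem 2

**Step 1: near-minimizers of $D$.** If $\Sigma'$ commutes with $\mathbb P$ and $\|\Sigma'-\Sigma\|\to0$, then (C1) gives
$$\|\mathbb PB\|_{\Sigma'^{-1}}^2=q\rho_P+o(q),\qquad\|B-\mathbb PB\|_{\Sigma'^{-1}}^2=q(1-\rho_P)+o(q), \tag{5}$$
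where $\rho_P=\langle\Theta,[\![\Theta;Z_1^{\mathsf T}P_1Z_1,\dots,Z_m^{\mathsf T}P_mZ_m]\!]\rangle$. The same holds with $\Sigma^{-1}$ in the two norms.

Let $C$ be any tuple of filters with $V(C)<\infty$. If $\beta_k=\infty$, then $C_k=0$, and we take $P_k=0$. If $\beta_k<\infty$, then (C3) forces $u_k\to\infty$, and we take $P_k$ from Proposition 2(b). By Lemma 2(a), $\|\bar\Sigma-\Sigma\|\to0$. Applying Proposition 1 and (5) to $(\mathbb PB,\bar\Sigma)\in\mathcal M_u$ yields
$$\limsup\Delta/q\le\inf V. \tag{6}$$

Conversely, let $(B',\Sigma')\in\mathcal M_u$, with projections $P_k$, satisfy $D\le\Delta+o(q)$. Then $D\le q+o(q)=o(R_*)$. Lemma 1, applied to $t=\log(\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2})$, gives $\|\Sigma'-\Sigma\|\to0$. Proposition 1 gives $\Lambda_k(P_k)\to0$ and, with (5),
$$\frac Dq\ge\sum_k\frac{R_k}{u_kq}\,u_k\Lambda_k(P_k)+1-\rho_P+\frac{\|\mathbb PB-B'\|_{\Sigma'^{-1}}^2}{q}+o(1).$$
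By Proposition 2(a), every subsequence has a further subsequence along which $Z_k^{\mathsf T}P_kZ_k\to T_k(C_k)$ for some filters $C$, and $\liminf D/q\ge V(C)$.

Comparison with (6) shows that $C$ minimizes $V$, that $\Delta/q\to\min V$, and that $\|\mathbb PB-B'\|_F^2=o(q)$. By (5), along that subsequence,
$$\|B'\|_{\Sigma^{-1}}^2/q\to\rho(C),\qquad\|B'-B\|_{\Sigma^{-1}}^2/q\to1-\rho(C).$$
It remains to show that the estimator exists and satisfies $D(\widehat B,\widehat\Sigma)\le\Delta+o_P(q)$.

**Step 2: uniform approximation.** Put
$$\xi_i=\Sigma^{-1/2}\varepsilon_i,\qquad S=n^{-1}\sum_i\xi_i\xi_i^{\mathsf T},\qquad E=n^{-1}\sum_i\xi_iX_i^{\mathsf T}.$$
The entries of $E$ are independent $N(0,1/n)$. Parametrize $(B',\Sigma')$ by $t\in\mathcal T$ as above and $b=\Sigma^{-1/2}(B-B')$. Then
$$D_n(b,t):=\ell_n(B',\Sigma')-\ell_n(B,\Sigma)=D+\operatorname{tr}\{(e^t-I)(S-I)\}+2\langle e^tb,E\rangle. \tag{7}$$

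Let $\omega$ be the supremum of $\langle T,E\rangle$ over unit tensors $T$ of mode-$k$ rank at most $u_k+d_k$, for $k\le m$. The unit tensors of order $j$, with sides $n_l$ and ranks at most $s_l$, have an $\alpha$-net of size at most $(3(j+1)/\alpha)^{\prod s_l+\sum n_ls_l}$ (Rauhut et al., 2017). Dudley's inequality and (C4) give $\omega^2=o_P(q)$.

For $B'$ in the model, $e^tb$ satisfies these rank bounds. Also $\|\mathbb P\Sigma^{1/2}E\|_F\le\|\Sigma^{1/2}\|\,\omega$ for every choice of the projections. Hence there is a constant $K_0\ge1$ such that, with probability tending to one, $\|b\|_F^2\le K_0q$ for all coefficients of the form $\mathbb PB$ or $\mathbb P\widehat B_{\rm OLS}=\mathbb P(B+\Sigma^{1/2}E)$.

Let $\mathcal B=\{t\in\mathcal T:\|t\|_F^2\le12K_0q\}$. By Lemma 1, $\|t\|\to0$ uniformly on $\mathcal B$. For $t,t'\in\mathcal B$, the matrix $M=e^t-e^{t'}$ therefore satisfies
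$$\|M\|_F\le2\|t-t'\|_F,\qquad\|M\|\le2\sqrt{(m+1)/R_*}\,\|t-t'\|_F .$$
Bernstein's inequality for Gaussian quadratic forms states that
$$\Pr\Big\{|\operatorname{tr}M(S-I)|>2\|M\|_F\sqrt{x/n}+2\|M\|x/n\Big\}\le2e^{-x}.$$
Chain over nets of $\mathcal B$ of relative radius $2^{-j}$, which have at most $(3\cdot2^j)^N$ points. This gives
$$\sup_{t\in\mathcal B}\big|\operatorname{tr}\{(e^t-I)(S-I)\}\big|=O_P\Big(\sqrt{qN/n}+\sqrt{q/R_*}\,N/n\Big)=o_P(q).$$
By (7), $D_n=D+o_P(q)$ uniformly over $t\in\mathcal B$ and the coefficients just described.

**Step 3: localization.** The statements below hold with probability tending to one. The model point $(0,\Sigma)$ has $D_n\le2K_0q$. Consider any candidate $(\mathbb P\widehat B_{\rm OLS},\Sigma')$ with $D_n(b,t)\le2K_0q$. By Step 2, $D_n(b,0)\le2K_0q$ as well.

The function $s\mapsto D_n(b,st)$ is convex, being a linear function plus a nonnegative combination of exponentials. If $t\notin\mathcal B$, then $D_n(b,st)\le2K_0q$ at the point where $st$ meets the boundary of $\mathcal B$. At that point, however,
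$$D\ge\operatorname{tr}(e^{st}-I-st)\ge\|st\|_F^2/3=4K_0q,$$
which contradicts Step 2. So all such candidates have $t\in\mathcal B$, and a minimizer exists by compactness.

A minimizer of $D$ has coefficient $\mathbb PB$ and satisfies $\operatorname{tr}(e^t-I-t)\le q$. By Lemma 1 it also has $t\in\mathcal B$. Comparing the two minimizers through Step 2 gives $D(\widehat B,\widehat\Sigma)\le\Delta+o_P(q)$. ∎

### S.6 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Pass to subsequences along which the $\beta_k$ exist. By (C1), the norms $\|\cdot\|_F$ and $\|\cdot\|_{\Sigma^{-1}}$ are uniformly equivalent.

If some $\beta_k=\infty$, every minimizer has $C_k=0$ and $\rho=0$. This proves (b). If all $\beta_k=0$, the filters $C_k=I$ give $V=0$, so every minimizer has $\rho=1$.

Finally, let $0<\beta_k<\infty$ for some $k$, and suppose that $\widehat B$ is consistent. Step 1 of S.5 then produces a minimizer with $\rho=1$. Since $\Theta_{(k)}$ has full rank, $T_k(C_k)=I$. So $C_k(x)$ has the eigenvalue one for almost every $x$ with $W_k(x)\ne0$. Replacing $C_k$ by $(1-s)C_k$ lowers $\rho$ by $s$, but lowers $\Phi(C_k)^2$ by at least a constant times $\sqrt s$. For small $s$ this contradicts minimality. ∎

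*Theorem 3.* Consider the vector response model with covariance $\Sigma_k$ and coefficient matrix $\sqrt{q/R_k}\,\Sigma_k^{1/2}Z_k\Theta_{(k)}$. Its marginal covariance is $N_k$, its effect size is $q/R_k$, and it satisfies (C1)–(C3) with the same $\beta_k$ and $W_k$.

Let $(G,G_0)$ be orthogonal. The minimum of this model's divergence for $P_k=GG^{\mathsf T}$ is
$$\log|G^{\mathsf T}\Sigma_kG|+\log|G_0^{\mathsf T}N_kG_0|-\log|\Sigma_k|=f_k(G)+\log|N_k|-\log|\Sigma_k| .$$
Step 1 of S.5 therefore shows that $\Lambda_k(P_k)\to0$, that $C_k^{os}$ exists, and that every limit point of $Z_k^{\mathsf T}P_kZ_k$ equals $T_k(C)$ for a minimizing filter $C$.

For $0<\beta_k<\infty$ the minimizer is unique, since $\operatorname{tr}\arcsin$ is strictly convex on $0\le C\le I$. For $\beta_k=\infty$ every minimizer has $T_k(C)=0$, and for $\beta_k=0$ every minimizer has $T_k(C)=I$. Now apply (5) with $\Sigma'=\bar\Sigma$. ∎

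### S.7 Proof of Proposition 3

Fix a mode and drop its subscript. The matrix $\Sigma$ is a section of the Toeplitz operator with symbol $1/\chi$, where
$$\chi(\omega)=\frac{1+a^2-2a\cos\omega}{1-a^2}.$$
So the spectrum of $\Sigma^{-1}$ lies in the range of $\chi$. Moreover, $\Sigma^{-1}$ is tridiagonal, and agrees with the Toeplitz matrix of $\chi$ except at its first and last diagonal entries.

Choose a basis $F$ for the column space of the matricization of $B_0$ in this mode, with $F^{\mathsf T}\Sigma^{-1}F=I$. For large $r$ it can be taken independent of $r$, up to translation. Then $Z=\Sigma^{-1/2}F$ gives (C1), with $q$ proportional to $\theta^2$.

For large $r$ and $j\le r/4$, the boundary does not affect $Z^{\mathsf T}\Sigma^{-j}Z=F^{\mathsf T}\Sigma^{-j-1}F$. Hence
$$Z^{\mathsf T}\Sigma^{-j}Z=\int_{-\pi}^\pi\chi(\omega)^jw(\omega)\,d\omega,\qquad w=\frac{\chi}{2\pi}\operatorname{Re}(\widehat F^*\widehat F),$$
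where $\widehat F$ is the Fourier series of the rows of $F$. The function $w$ is bounded and positive semidefinite. The image of $w\,d\omega$ under $-\log\chi$ has a density $W$, since $\chi'$ vanishes only at $0$ and $\pm\pi$.

The indicator of an arc has upper and lower trigonometric approximants of degree $l$, each with $L^1$ error $2\pi/(l+1)$ (Selberg; see Montgomery, 1994, Chapter 1). For a symmetric arc they can be taken even, and are then polynomials of degree at most $l$ in $\chi$. Taking $l=\lfloor r/4\rfloor$ gives
$$\sup_J\Big\|\mu(J)-\int_JW\Big\|=O(1/r)$$
over all intervals $J$. With $\epsilon=(ur)^{-1/2}$, the histogram is within $O(1/(r\epsilon))=o(1)$ of the bin averages of $W$ in $L^1$, and $u\epsilon\to0$. This proves (C2).

For (a), we have $q/R_k\to0$ and $u_kq/R_k=O(u_k/r^{m-1})\to0$. Corollary 1(b) and Theorem 3 apply.

For (b), take $P$ from Proposition 2(b) with $C=I$. Proposition 1 and (5) give $\Delta\to0$. By Lemma 1, the minimizing covariance then converges to $\Sigma$, and so the minimizing coefficient converges to $B$. That coefficient is $B^{os}$, by the identity in the proof of Theorem 3. ∎

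### S.8 Proof of Proposition 4 and of the explicit formulas

Here $\rho(C)=\prod_kT_k(C_k)$. For $C_k\ne0$,
$$T_k(C_k)\le w_k\int C_k<2\pi w_k\Phi(C_k).$$
If a minimizer has $\rho>0$, then $V(C)\le V(0)=1$ and the arithmetic–geometric mean inequality give
$$\rho\ge\sum_k\beta_k\Phi(C_k)^2>\sigma\rho^{2/m}.$$
This proves (b) and the first half of (a).

Now let $m=2$ and $\sigma<1$. Choose sets $J_k$ of positive measure on which $W_k\ge w_k'$, where $2\pi^2w_1'w_2'>\sqrt{\beta_1\beta_2}$. For $C_k=s\,1_{J_k}/(\sqrt{\beta_k}\,|J_k|)$ and small $s>0$,
$$V-1\le s^2\Big(\frac1{2\pi^2}-\frac{w_1'w_2'}{\sqrt{\beta_1\beta_2}}\Big)+O(s^4)<0 .$$
Since $V\ge1$ whenever $\rho=0$, every minimizer has $\rho>0$.

For (c), the constant filter $s$ has $\Phi^2=O(s^2)$ and $T_k=s$, so $T_k(C_k^{os})>0$. If $C$ minimizes $V$, then $C_k$ minimizes $\beta_k\Phi^2-\alpha T_k$ with $\alpha=\prod_{j\ne k}T_j(C_j)\le1$. Adding the optimality inequalities for $C_k$ and $C_k^{os}$ gives
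$$(1-\alpha)\{T_k(C_k^{os})-T_k(C_k)\}\ge0 .$$
If $\alpha=1$, the two filters agree by uniqueness. In either case $T_k(C_k)\le T_k(C_k^{os})$, which proves (c).

For uniform $W_k$, Jensen's inequality shows that the cheapest filter with $T_k=\sin\phi_k$ is constant on the support of $W_k$. Its cost is $L\phi_k/2\pi$. Thus $V$ reduces to
$$\sum_k\phi_k^2/\tau+1-\prod_k\sin\phi_k .$$
Since $y\mapsto\log\sin\sqrt y$ is strictly concave on $(0,\pi^2/4]$, the $\phi_k$ are equal at a minimizer. This gives the formula for the likelihood estimator, and the case $m=1$ gives the one-step formula. For $m=3$, the transition occurs at $\tau=3\min_\phi\phi^2/\sin^3\phi$. The minimum is attained where $\tan\phi=3\phi/2$, that is, at $\phi\approx0.967$. ∎
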